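# How unfair is privacy alone?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanyal, Hu and Yang showed that accurate private learners are unfair to the long tail of a distribution. Their quantitative bound assumes independent labels across subpopulations, in which case non-private learners are unfair too. We ask how much unfairness is due to privacy alone. Let the labels be arbitrarily correlated, and suppose that a non-private learner reaches vanishing error on both the majority and the minority from $n$ examples. In the worst case over such label priors, the best $\epsilon$-differentially private learner with $m$ examples has minority error

$$\Theta\Big(\exp\big(-(\epsilon+1-e^{-\epsilon})\,m/n\big)\Big),$$

with constants independent of $m/n$. The lower bound allows any $\delta\to0$. The upper bound uses an exponential mechanism whose base measure is essentially the prior raised to the power $\epsilon/(\epsilon+1-e^{-\epsilon})$. Using the prior itself gives a strictly worse exponent. These results concern adding or removing one example. For replacing one example, we determine the exponent to within $\epsilon^2/8$.

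## 1 Introduction

Models trained with differential privacy (DP) [1] often lose more accuracy on rare subpopulations than on common ones [2]. Sanyal, Hu and Yang [3] gave a model-agnostic explanation, building on Feldman's long-tail model [4]. Their minority group consists of many small subpopulations, and labels are drawn from a prior $\mathcal F$. They measure unfairness by the *accuracy discrepancy*, which is the minority error minus the overall error.

This explanation does not separate privacy from scarcity of data. In their regime, at least a $1/e$ fraction of the minority subpopulations never appears in the dataset. With independent labels, *every* learner therefore has minority error at least $(1-\|\mathcal F\|_\infty)/e$, where $\|\mathcal F\|_\infty$ is the largest prior probability of a label. The minority error that their Theorem 2 derives from privacy is at most $(1-\|\mathcal F\|_\infty)/3$, which is smaller.

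To isolate privacy, we drop independence. We consider all label priors under which some non-private learner is both accurate and fair. Can privacy create unfairness under such a prior? If it can, how much additional data removes it?

**Contributions**

- Theorem 1 shows that privacy alone creates unfairness. No constant factor of additional data always removes it.
- Theorem 2 gives a private learner, for every such prior, that matches this lower bound up to a constant factor. This determines the worst-case exponent $\epsilon+1-e^{-\epsilon}$ for every $\epsilon>0$.
- Theorem 3 shows that the standard private posterior misses this exponent, by a factor approaching two under strict privacy.
- Theorem 4 treats the replacement of an example.

### Related works

The closest work is [3]. Cummings et al. [5] had earlier shown that pure DP is incompatible with exact fairness for non-trivial classifiers. Mangold et al. [6] bound the change in fairness through the distance between private and non-private models. Recent papers analyse the disparate impact of DP-SGD on two-layer networks [7, 8]. These later results concern particular models or algorithms, whereas ours concern the best learner for each prior.

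General results on private learning give sample complexities up to constant or larger factors. They include bounds for finite classes [9] and known marginals [10], reductions from non-private learning [11], and characterisations for pure [12] and approximate [13] DP. In our problem, a constant factor in $m$ or $\epsilon$ changes the exponent of the error. We are not aware of an earlier result that determines this exponent.

Our learner is an exponential mechanism [14]. Tempering a posterior to make it private is standard [15, 16]. Our power on the prior has a different purpose: it does not affect privacy and is chosen for accuracy.

Our lower bound is a packing argument [17] on graphs of codewords, a concept class similar to the lines of Feldman and Xiao [18]. It combines group privacy with a change of measure, as Azize et al. [19] do for bandits. In the upper bound, Lemma 1 is inspired by the distinction between kernels and spread families in work on sunflowers [20]. Lemma 2 is a hybrid argument in the spirit of Samorodnitsky's comparison of noise with erasures [21].

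## 2 Theoretical results

### 2.1 Problem setup

**Definition 1 (Long-tailed distribution [3]).** The domain is $X=X_1\cup X_2$. Under $\Pi_{p,N}$, the majority group $X_1$ has $(1-p)k$ points of mass $1/k$ each. The minority group $X_2$ has $N$ points of mass $p/N$ each.

The label set $\mathcal Y$ has size $q\ge2$. A *label prior* $\mathcal F$ is any distribution on $\mathcal Y^X$. The learner knows $\mathcal F$. It receives a multiset $S_f$ of $m$ independent draws from $\Pi_{p,N}$, labelled by $f\sim\mathcal F$, and outputs some $h\in\mathcal Y^X$.

As in [3], we let $m,N\to\infty$ with $N/m\to c$, while $p,k,q$ and $\epsilon$ stay fixed. Priors and learners are thus sequences indexed by $m$. A minority subpopulation appears $\lambda=p/c$ times on average, and the regime of [3] is $\lambda\le1$. Logarithms are natural.

### 2.2 Privacy, error, and fairness

**Definition 2 (Differential privacy).** A learner $\mathcal A$ is $(\epsilon,\delta)$-DP if

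$$\mathbb P[\mathcal A(S)\in\mathcal Z]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in\mathcal Z]+\delta$$

for all output sets $\mathcal Z$ and all neighbouring $S,S'$. Except in Section 2.5, neighbours differ by adding or removing one example.

**Definition 3 (Error and accuracy discrepancy).** Let $\mathrm{err}_m=\mathbb P[h(x)\ne f(x)]$, where the probability is over $f$, the dataset, the learner and $x\sim\Pi_{p,N}$. Let $\mathrm{err}^{\rm maj}_m$ and $\mathrm{err}^{\rm min}_m$ be the same probability given $x\in X_1$ and $x\in X_2$ respectively. The accuracy discrepancy is

$$\Gamma_m=\mathrm{err}^{\rm min}_m-\mathrm{err}_m=(1-p)\big(\mathrm{err}^{\rm min}_m-\mathrm{err}^{\rm maj}_m\big).$$

The following assumption replaces independence of the labels.

**Learnability assumption.** For $\tau\ge1$, a prior satisfies A1($\tau$) if some learner, not necessarily private, has $\mathrm{err}_n\to0$ with $n=\lfloor m/\tau\rfloor$ examples.

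That learner also has $\Gamma_n\to0$. The private learner therefore has $\tau$ times as much data as suffices for accuracy and fairness without privacy.

| Notation | Description |
|---|---|
| $\tau$ | Ratio of private to non-private sample size |
| $\lambda=p/c$ | Mean count of a minority subpopulation |
| $\beta=1-e^{-\epsilon}$ | Auxiliary privacy parameter |
| $\rho=\rho(\epsilon)=\epsilon+\beta$ | Optimal exponent |
| $\gamma=\epsilon/\rho\in(\frac12,1)$ | Power applied to the prior |

### 2.3 Privacy at the cost of fairness

**Theorem 1.** Let $\epsilon>0$, $\tau\ge\max(1,\lambda)$ and $\delta_m\to0$. There is a binary label prior satisfying A1($\tau$) under which every $(\epsilon,\delta_m)$-DP learner has

$$\liminf_{m\to\infty}\,(\mathrm{err}_m+\Gamma_m)\ \ge\ \frac{e^{-\rho\lambda}}{40}\;e^{-\rho\tau}.$$

If the learner's majority error vanishes, then $\liminf\Gamma_m$ is at least $1-p$ times this bound.

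This unfairness is entirely due to privacy, since a non-private learner avoids it with a $1/\tau$ fraction of the data.

**Proof sketch** We group the minority subpopulations into families of size $Q$, each with exactly one positive label. The positions of the positive labels form a codeword of an erasure code. A non-private learner sees a fraction $\kappa\approx\lambda/\tau$ of these positions, so it can decode $\kappa\log Q$ nats per family.

To hide the codeword from a private learner, we delete the positive examples, at a privacy cost of $\epsilon\lambda$ per family. The gaps left behind still reveal the codeword. We partly fill them with negative examples and pay for the remainder by a change of measure, which costs a further $\beta\lambda$. Decoding is thus impossible once $\kappa\log Q>\rho\lambda$, and the error is then of order $1/Q\approx e^{-\rho\tau}$. The full proof is in Appendix A.1.

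### 2.4 Fairness at the cost of data

No form of correlation is worse than this example by more than a constant factor.

**Theorem 2.** Let $\epsilon>0$ and $\tau\ge1$. For every label prior satisfying A1($\tau$), there is an $(\epsilon,0)$-DP learner with vanishing majority error and

$$\limsup_{m\to\infty}\,(\mathrm{err}_m+\Gamma_m)\ \le\ C_{\epsilon,q}\;e^{-\rho\tau},\qquad C_{\epsilon,q}=(2+\epsilon)\,q^7e^{5+2\epsilon}.$$

Consider private learners with vanishing majority error, and fix $\lambda$. By Theorems 1 and 2, the data ratio that guarantees discrepancy $\alpha$ under every learnable prior is

$$\frac mn=\frac{\log(1/\alpha)+O(1)}{\epsilon+1-e^{-\epsilon}}\qquad\text{as }\alpha\to0 .$$

A vanishing $\delta$ does not change this ratio. Appendix A.2 proves a finite-sample version of Theorem 2 that makes no assumption on the prior.

**The learner** Let $\pi$ be the law of the labels on $X_2$. Let $T=(t_1,\dots,t_m)$ have independent slots. Each slot holds a uniform point of $X_2$ with probability $p/\tau$ and is otherwise empty. Thus $T$ imitates the minority part of the non-private sample, and it holds $\nu=pm/\tau$ points on average. For $g$ in the support of $\pi$, define

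$$\pi_T(g)=\pi\{g':g'=g\text{ on }T\},\qquad \Lambda(g)=\mathbb E_T[-\log\pi_T(g)].$$

Let $G=\{g:\pi(g)\ge q^{-2N}\}$, and put

$$\psi(g)=\pi(g)\,e^{(1-\gamma)\Lambda(g)}\ \text{ for }g\in G,\qquad\psi(g)=0\ \text{ otherwise}.$$

The learner outputs $h$ with probability proportional to

$$\psi(h|_{X_2})\,\exp\big(-\epsilon\cdot\#\{\text{mistakes of }h\text{ on the dataset}\}\big).\tag{1}$$

The weight $\psi$ does not depend on the data. When $T$ identifies $g$, we have $\Lambda(g)=-\log\pi(g)$ and hence $\psi(g)=\pi(g)^\gamma$.

**Proof sketch** Fix the true labelling $f$ and a set $W$ of competing labellings at distance $r$ from it. The set can outweigh $f$ in (1) because it has large prior mass, or because it has many members. Roughly, learnability allows large mass only through disagreements that the members share. It allows many members only through disagreements that vary between members.

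A shared disagreement costs $\epsilon$ per example. A varying one costs only $\beta$, because some members avoid the sample. The power $\gamma$ weighs mass against number in exactly the ratio $\epsilon:\beta$.

Two lemmas make this precise. For labellings $f,g$ of $X_2$, let $d(f,g)$ be the fraction of $X_2$ on which they disagree. Let $D_T(f,g)$ and $D_S(f,g)$ count their disagreements, with multiplicity, on $T$ and on the minority points of $S\sim\Pi_{p,N}^m$. For $s\ge0$, put

$$\zeta_s(f)=\Lambda(f)+\mathbb E_T\log\sum_g\pi(g)e^{-sD_T(f,g)}.$$

**Lemma 1.** Let $\pi(f)>0$ and $s\ge0$. Let $W$ be a non-empty subset of the support of $\pi$ with $d(f,g)=r$ and $\Lambda(g)\ge\ell$ for all $g\in W$. Put

$$u=\log\pi(W)+\ell,\qquad v=\log\pi(W)+\Lambda(f).$$

Then

$$u+v\ \le\ \nu(s+6\log q)\,r+\nu(q-1)e^{-s}+\zeta_s(f).$$

Here $u$ measures the number of competitors and $v$ their mass relative to $f$. Direct entropy estimates bound each by about $\nu sr$. The lemma bounds their *sum* by that amount.

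**Lemma 2.** Let $P$ be a distribution on labellings $g$ with $d(f,g)=r$. Then

$$\mathbb E_S\log\mathbb E_{g\sim P}\,e^{-\epsilon D_S(f,g)}\ \le\ \mathbb E_T\log\mathbb E_{g\sim P}\,e^{-\tau(\epsilon-\beta)D_T(f,g)}-(\tau\beta-2)\nu r .$$

We partition $G$ into polynomially many sets $W$ and apply both lemmas to each.

**An illustrative example** The natural alternative to (1) is the *Gibbs posterior*, which uses the prior $\mathcal F(h)$ in place of $\psi(h|_{X_2})$. It is also $(\epsilon,0)$-DP. Suppose that each group of subpopulations is equally likely to carry a codeword, as in Theorem 1, or to be entirely negative. The Gibbs posterior is then drawn too strongly to the negative labelling.

**Theorem 3.** Let $\epsilon>0$ and $\tau\ge\max(1,\lambda)$. There is a binary label prior satisfying A1($\tau$) under which the Gibbs posterior has

$$\liminf_{m\to\infty}\Gamma_m\ge\frac{1-p}{40}\,e^{-\epsilon(\tau+\lambda)}.$$

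Its worst-case exponent is therefore at most $\epsilon$, whereas $\rho\sim2\epsilon$ as $\epsilon\to0$. Under strict privacy, it needs almost twice as much data as (1) to guarantee the same small discrepancy.

### 2.5 Replacing one example

Neighbouring datasets may instead be taken to differ by replacing one example. Here our bounds agree to first order in $\epsilon$, but they do not match exactly.

**Theorem 4.** Under replacement, Theorem 1 holds with $\epsilon$ in place of $\rho$, even if only the labels are protected. Theorem 2 holds with $\rho(\epsilon/2)\ge\epsilon-\epsilon^2/8$ in place of $\rho$.

The table evaluates these formulas.

| $\epsilon$ | Exponent $\rho$ | Power $\gamma$ | Exponent under replacement |
|---|---|---|---|
| 0.1 | 0.195 | 0.512 | between 0.098 and 0.1 |
| 0.5 | 0.893 | 0.560 | between 0.471 and 0.5 |
| 1 | 1.632 | 0.613 | between 0.893 and 1 |

## 3 Future work

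We have determined, up to a constant factor, the worst unfairness that privacy can cause when non-private learning is fair. The constants in Theorems 1 and 2 are far apart, and the exact exponent under replacement remains open. Our learner knows the prior and is not computationally efficient. We have not tested whether flattening a prior helps in practice.

Sanyal, Hu and Yang found two partitions of CelebA with similar subpopulation sizes that privacy harms very differently. Correlation between labels is one possible cause, since in our model the sizes are fixed and the prior decides the harm. It would be useful to estimate this effect from data.

## A Proofs

### A.1 Proof for Theorem 1

The construction has a parameter $a>0$. Here $a=\rho$, and Theorems 3 and 4 will use $a=\epsilon$.

Let $\kappa=1-e^{-\lambda/\tau}\le1-1/e$, and let $Q$ be the least power of two with $\kappa\log Q>a\lambda$. Since $1-e^{-x}\ge x/(1+x)$,

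$$2\le Q\le2e^{a\lambda/\kappa}\le2e^{a(\tau+\lambda)}.\tag{2}$$

Choose $R<\kappa$ and $\lambda'>\lambda$ with $R\log Q>a\lambda'$.

**Step 1: a code.** For every large $L$, there is a code $\mathcal C\subset\mathbb F_Q^L$ of size $Q^{\lfloor RL\rfloor}$ with two properties.

1. Distinct codewords differ in more than $L/20$ positions.
2. If each position is retained independently with probability $\kappa$, the retained positions distinguish all codewords, except with probability $\sigma_L\to0$.

To see this, take a uniformly random linear map $\mathbb F_Q^{\lfloor RL\rfloor}\to\mathbb F_Q^L$. Each non-zero message has a uniform image. At most $2^{0.29L}Q^{L/20}\le Q^{0.34L}$ vectors have weight at most $L/20$. Since $R+0.34<1$, a union bound gives injectivity and property 1 with probability tending to one.

With probability tending to one, at least $(R+\kappa)L/2$ positions are retained. In that case, some non-zero message vanishes on all of them with probability at most $Q^{-(\kappa-R)L/2}$. Markov's inequality now yields a map with both properties.

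**Step 2: the prior.** Fix $L$ for now. Split $X_2$ into blocks of $B=LQ$ points, each identified with $[L]\times\mathbb F_Q$. The fewer than $B$ leftover points, and all of $X_1$, get label $0$. Independently in each block, draw $w$ uniformly from $\mathcal C$ and use the labelling

$$f_w(i,y)=\mathbb 1\{w_i=y\}.$$

In a sample of size $n$, the counts of the points of a block converge in law to independent $\mathrm{Poi}(\lambda/\tau)$ variables. Seeing the point $(i,w_i)$ reveals $w_i$. By property 2, a learner that outputs any consistent codeword in each block has $\limsup\mathrm{err}_n\le\sigma_L$.

**Step 3: one block with Poisson counts.** Let $P_w$ be the law of a dataset in which the points of one block have independent $\mathrm{Poi}(\lambda)$ counts and are labelled by $f_w$. Let $P_-$ be the same law with all labels $0$. Let $\mathcal M$ be any $(\epsilon,\delta)$-DP map from datasets on the block to $\mathcal C$, and write $\mathcal M(w\mid S)$ for its output probabilities.

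Draw $S\sim P_w$, and let $I$ be its number of positive examples. Form $S'$ by deleting these examples and then inserting, at each of the $L$ positive points, an independent $\mathrm{Poi}(\lambda e^{-\epsilon})$ number of examples labelled $0$. Let $J$ be the number inserted. Group privacy gives

$$\mathcal M(w\mid S)\le e^{\epsilon(I+J)}\big(\mathcal M(w\mid S')+(I+J)\delta\big).$$

The law of $S'$ has density $e^{\beta\lambda L-\epsilon J}$ with respect to $P_-$. The factor $e^{\epsilon J}$ therefore cancels:

$$\mathbb E_{P_w}\big[\mathcal M(w\mid S)\,\mathbb 1\{I\le\lambda'L\}\big]\le e^{(\epsilon\lambda'+\beta\lambda)L}\,\mathbb E_{P_-}\mathcal M(w\mid\cdot)+C_L\delta .$$

Here $C_L=\mathbb E[(I+J)e^{\epsilon(I+J)}]$ is finite and does not depend on $m$ or $\mathcal M$. Averaging over $w$ and using $\sum_w\mathcal M(w\mid\cdot)=1$, we obtain

$$\mathbb E_w\mathbb E_{P_w}\big[\mathcal M(w\mid S)\,\mathbb 1\{I\le\lambda'L\}\big]\le\theta_L+C_L\delta,\qquad\theta_L=\frac{e^{a\lambda'L}}{|\mathcal C|}.\tag{3}$$

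By the choice of $R$ and $\lambda'$, the quantity $\theta_L$ is exponentially small in $L$.

**Step 4: the actual dataset.** Let $\mathcal A$ be $(\epsilon,\delta_m)$-DP and fix a block. Let $\hat w$ be the codeword whose labelling is nearest to the output of $\mathcal A$ on that block, with ties broken in a fixed way. Let $K$ be the number of examples in the block.

For each $j\le m$, define a map $\mathcal M_j$ as follows. It draws the labels outside the block from the prior, and draws $m-j$ labelled examples conditioned to lie outside the block. It adds them to its input, runs $\mathcal A$ and returns $\hat w$. This map is $(\epsilon,\delta_m)$-DP.

Given $w$ and $K=j$, the examples in the block have law $P_w$ conditioned on size $j$. They are independent of the remaining examples, whose law does not depend on $w$. Applying (3) to $\mathcal M_j$ gives

$$\mathbb P[\hat w=w,\ I\le\lambda'L,\ K=j]\le\frac{\mathbb P[K=j]}{\mathbb P[\mathrm{Poi}(\lambda B)=j]}\,(\theta_L+C_L\delta_m).$$

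The ratio tends to one as $m\to\infty$. Summing over $j\le2\lambda B$ shows that $\mathbb P[\hat w=w]\le\sigma'_L+o(1)$, uniformly over learners and blocks, where

$$\sigma'_L=(2\lambda B+1)\theta_L+\mathbb P[\mathrm{Poi}(\lambda L)>\lambda'L]+\mathbb P[\mathrm{Poi}(\lambda B)>2\lambda B].$$

All three terms tend to zero as $L\to\infty$.

**Step 5: conclusion.** By property 1, distinct labellings $f_w$ differ on more than $L/10$ points. So $\hat w\ne w$ forces more than $L/20$ errors on the block. Hence, uniformly over private learners,

$$\mathrm{err}^{\rm min}_m\ge\frac{1-\sigma'_L-o(1)}{20Q}.$$

Choose an increasing sequence $m_L$ such that, for all $m\ge m_L$, this $o(1)$ term is at most $1/L$ and the learner of Step 2 has error at most $\sigma_L+1/L$. Use code length $L$ for $m_L\le m<m_{L+1}$.

The resulting prior satisfies A1($\tau$), and every private learner has $\liminf\mathrm{err}^{\rm min}_m\ge1/(20Q)$. The theorem follows from (2) and Definition 3. ∎

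### A.2 Proof for Theorem 2

Throughout this proof, $f\sim\pi$ denotes the true labelling restricted to $X_2$.

**Theorem 5 (Detailed version of Theorem 2).** Let $\epsilon>0$ and $\tau\ge1$, and let $m$, $N$ and the prior be arbitrary. Put

$$\mathcal H=H\big(f\mid T,\,f|_T\big),\qquad b=\log\big((N+1)(2N\log q+1)\big).$$

The learner (1) is $(\epsilon,0)$-DP. It satisfies $\mathrm{err}^{\rm maj}_m\le(q-1)(1-\beta/k)^m$ and

$$\mathrm{err}^{\rm min}_m\le C_{\epsilon,q}\,e^{-\rho\tau}+(2+\epsilon)\,\frac{\mathcal H+1+b+\epsilon\sqrt{mb}}{\nu}+q^{-N}.$$

*Proof.*

**Step 1: privacy and the majority.** Adding an example multiplies each weight in (1), and hence their sum, by a factor in $[e^{-\epsilon},1]$. This proves privacy.

The weights factorise over $X_2$ and the individual points of $X_1$. A majority point seen $j$ times is mislabelled with probability at most $(q-1)e^{-\epsilon j}$. Averaging over $j\sim\mathrm{Bin}(m,1/k)$ gives the bound on the majority error.

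**Step 2: parameters.** Since $\beta\ge\epsilon/(1+\epsilon)$,

$$\frac1{1-\gamma}=1+\frac\epsilon\beta\le2+\epsilon.\tag{4}$$

Set

$$s=\rho\tau-6\log q-5-2\epsilon,\qquad\eta=(1-\gamma)\nu .$$

If $s<0$, the claimed bound exceeds one, so assume $s\ge0$.

Write $\zeta=\zeta_s$ and $\xi(f)=-\log\pi(f)-\Lambda(f)$. Both are non-negative, because

$$\pi(f)\le\pi_T(f)\le\sum_g\pi(g)e^{-sD_T(f,g)}.$$

By definition, $\mathbb E\,\xi(f)=\mathcal H$.

To bound $\mathbb E\,\zeta(f)$, fix $T$ with $j$ non-empty slots. Apply Jensen's inequality, and then sum over all $q^j$ label sequences on these slots:

$$\mathbb E_f\log\frac{\sum_g\pi(g)e^{-sD_T(f,g)}}{\pi_T(f)}\le\log\big(1+(q-1)e^{-s}\big)^j .$$

Averaging over $T$ gives

$$\mathbb E\,\zeta(f)\le\nu(q-1)e^{-s}.\tag{5}$$

**Step 3: layers.** Fix $f\in G$, and write $h$ for the output restricted to $X_2$. The normalising constant on $X_2$ is at least $\psi(f)$. By Jensen's inequality,

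$$\eta\,\mathbb E[d(f,h)\mid f]\le\mathbb E_S\log\sum_{g\in G}\frac{\psi(g)}{\psi(f)}\,e^{-\epsilon D_S(f,g)+\eta d(f,g)}.\tag{6}$$

On $G$ we have $0\le\Lambda\le2N\log q$. Partition $G$ into at most $e^b$ non-empty layers

$$W=\{g\in G:\ d(f,g)=r,\ \lfloor\Lambda(g)\rfloor=\ell\}.$$

For each layer, let $u,v$ be as in Lemma 1, and put

$$P=\pi(\cdot\mid W),\qquad Y_W=\log\mathbb E_{g\sim P}\,e^{-\epsilon D_S(f,g)}.$$

We have $\log\psi(f)=-\gamma\Lambda(f)-\xi(f)$, and $\psi(g)\le\pi(g)e^{(1-\gamma)\ell+1}$ on $W$. So the logarithm of the contribution of $W$ to the sum in (6) is at most

$$(1-\gamma)u+\gamma v+Y_W+\eta r+\xi(f)+1.\tag{7}$$

**Step 4: one layer in expectation.** We have $0<2\gamma-1<1$ and

$$(2\gamma-1)s\le(2\gamma-1)\rho\tau=\tau(\epsilon-\beta).$$

Concavity of $x\mapsto x^{2\gamma-1}$ therefore gives

$$\mathbb E_T\log\mathbb E_P\,e^{-\tau(\epsilon-\beta)D_T}\le(2\gamma-1)\,\mathbb E_T\log\mathbb E_P\,e^{-sD_T}\le(2\gamma-1)\big(\zeta(f)-v\big).$$

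The last inequality uses $\pi(W)\,\mathbb E_Pe^{-sD_T}\le\sum_g\pi(g)e^{-sD_T}$.

Now apply Lemma 2, then Lemma 1, and use $\beta=(1-\gamma)\rho$:

$$\begin{aligned}(1-\gamma)u+\gamma v+\mathbb E_SY_W&\le(1-\gamma)(u+v)+(2\gamma-1)\zeta(f)-(\tau\beta-2)\nu r\\&\le\gamma\zeta(f)+\eta(q-1)e^{-s}+\nu r\big[(1-\gamma)(s+6\log q-\rho\tau)+2\big].\end{aligned}$$

The bracket equals $2-(1-\gamma)(5+2\epsilon)$, which is at most $-(1-\gamma)$ by (4). Hence

$$(1-\gamma)u+\gamma v+\mathbb E_SY_W+\eta r\le\gamma\zeta(f)+\eta(q-1)e^{-s}.\tag{8}$$

**Step 5: all layers.** Changing one point of $S$ changes $Y_W$ by at most $\epsilon$. By McDiarmid's bounded differences inequality, $Y_W-\mathbb E_SY_W$ is sub-Gaussian with variance proxy $m\epsilon^2/4$. Thus

$$\mathbb E_S\max_W\,(Y_W-\mathbb E_SY_W)\le\epsilon\sqrt{mb}.$$

Combining this with (6), (7) and (8), we obtain

$$\eta\,\mathbb E[d(f,h)\mid f]\le b+\epsilon\sqrt{mb}+1+\xi(f)+\gamma\zeta(f)+\eta(q-1)e^{-s}.$$

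The event $f\notin G$ has probability at most $q^{-N}$. Averaging over $f$ and using (5) gives

$$\mathrm{err}^{\rm min}_m\le\frac1{1-\gamma}\left[(q-1)e^{-s}+\frac{\mathcal H+1+b+\epsilon\sqrt{mb}}\nu\right]+q^{-N}.$$

Substituting (4) and the value of $s$ proves Theorem 5. ∎

*Deduction of Theorem 2.* Since $\nu=\Theta(N)$ and $b=O(\log N)$, it suffices to show that $\mathcal H=o(N)$.

Under A1($\tau$), the non-private learner has vanishing minority error. Apply Fano's inequality at each point of $X_2$, and use concavity of the binary entropy. This shows that the entropy of $f$ given the $n$ labelled examples is $o(N)$. Dropping the majority examples raises this entropy by at most $k\log q$.

The entropy of $f$ given $j$ uniform labelled points of $X_2$ changes by at most $\log q$ when $j$ changes by one. The non-private sample has $\mathrm{Bin}(n,p)$ such points, and $T$ has $\mathrm{Bin}(m,p/\tau)$. These numbers differ by $O(\sqrt m)$ in expectation. Hence $\mathcal H=o(N)$. ∎

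### A.3 Proof for Theorem 3

Use the construction of Appendix A.1 with $a=\epsilon$ and one change. Each block is independently labelled entirely $0$ with probability $1/2$, and by a uniform codeword otherwise.

The non-private learner outputs $0$ on a block with no positive example, and a consistent codeword otherwise. Its limiting error is at most $\sigma_L+(1-\kappa)^L$.

The Gibbs posterior factorises over the blocks and makes no majority errors. Suppose that a block is labelled by $f_w$ and contains $I$ positive examples. The ratio of the weight of $f_w$ to that of the zero labelling is $e^{\epsilon I}/|\mathcal C|$. So the limiting probability of outputting $f_w$ is at most

$$\theta_L+\mathbb P[\mathrm{Poi}(\lambda L)>\lambda'L],$$

which tends to zero as $L\to\infty$.

Every other labelling in the support makes more than $L/10$ errors on the block. Letting $L$ grow slowly, as in Step 5 of Appendix A.1, gives

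$$\liminf\mathrm{err}^{\rm min}_m\ge\frac12\cdot\frac1{10Q}.$$

The theorem follows from (2). ∎

### A.4 Proof for Theorem 4

A replacement is a removal followed by an addition. The learner (1) with parameter $\epsilon/2$ is therefore $(\epsilon,0)$-DP under replacement. This gives the upper bound, since $C_{\epsilon/2,q}\le C_{\epsilon,q}$ and $1-e^{-x}\ge x-x^2/2$.

For the lower bound, repeat Appendix A.1 with $a=\epsilon$. In Step 3, form $S'$ by changing the labels of the $I$ positive examples to $0$. Then $S'$ has law exactly $P_-$, and group privacy gives (3) with $J=0$. Only labels have been changed.

In Step 4, let $\mathcal M_j$ return a fixed codeword on inputs whose size is not $j$. This preserves privacy, because neighbours now have equal size. The rest of the proof is unchanged. ∎

### A.5 Proof of Lemma 1

Let $P=\pi(\cdot\mid W)$. For non-empty $V\subseteq W$, let $\bar H(V)$ be the entropy of $g(x)$ under $g\sim\pi(\cdot\mid V)$, averaged over $x\in X_2$.

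**A bound on $u$ from any subset.** Restricting labellings to $T$ cannot increase relative entropy. Together with subadditivity of entropy, this gives

$$-\log\pi(V)=\mathrm{KL}\big(\pi(\cdot\mid V)\,\|\,\pi\big)\ge\mathbb E_{g\sim\pi(\cdot\mid V)}\Lambda(g)-\nu\bar H(V)\ge\ell-\nu\bar H(V).$$

Since $\pi(V)=\pi(W)P(V)$, every non-empty $V\subseteq W$ satisfies

$$u\le\nu\bar H(V)-\log P(V).\tag{9}$$

**A sequence of subsets.** Start from $V_0=W$ and read the slots of $T$ in order. If slot $i$ is empty, put $V_i=V_{i-1}$. Otherwise, let $\mu_i$ be the law of $g(t_i)$ under $\pi(\cdot\mid V_{i-1})$. Choose $y_i$ in the support of $\mu_i$ to minimise

$$c_i(y)=s\,\mathbb 1\{y\ne f(t_i)\}-2\log\mu_i(y),$$

and put $V_i=\{g\in V_{i-1}:g(t_i)=y_i\}$.

Below, $\sum'$ denotes a sum over the non-empty slots. By construction,

$$-\log P(V_m)=-\sum\nolimits'\log\mu_i(y_i).$$

Average (9) over $V_0,\dots,V_{m-1}$ and use $P(V_{i-1})\ge P(V_m)$. Slot $i$ is independent of $V_{i-1}$ and is non-empty with probability $\nu/m$. Therefore

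$$u\le\mathbb E_T\Big[\sum\nolimits'H(\mu_i)-\log P(V_m)\Big].\tag{10}$$

**A bound on $v$.** Every $g\in V_m$ has $D_T(f,g)=A$, where $A=\sum'\mathbb 1\{y_i\ne f(t_i)\}$. Hence

$$\sum_g\pi(g)e^{-sD_T(f,g)}\ge\pi(W)\,P(V_m)\,e^{-sA}.$$

Taking expected logarithms gives

$$v\le\zeta_s(f)+\mathbb E_T\big[sA-\log P(V_m)\big].\tag{11}$$

Adding (10) and (11), we obtain

$$u+v\le\zeta_s(f)+\mathbb E_T\sum\nolimits'\Big[H(\mu_i)+\min_yc_i(y)\Big].\tag{12}$$

**The cost of one slot.** Let $z_i=1-\mu_i(f(t_i))$. We claim that

$$H(\mu_i)+\min_yc_i(y)\le(s+6\log q)z_i+(q-1)e^{-s}.\tag{13}$$

Suppose first that $z_i\le1/2$. The choice $y=f(t_i)$ costs

$$-2\log(1-z_i)\le4z_i\log2\le6z_i\log q.$$

The Gibbs variational inequality gives $H(\mu_i)\le sz_i+\log(1+(q-1)e^{-s})$. These two bounds imply (13).

Suppose next that $z_i>1/2$. The minimum of $c_i$ is at most its mean under $\mu_i$, which is $sz_i+2H(\mu_i)$. The left side of (13) is then at most

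$$sz_i+3\log q\le(s+6\log q)z_i.$$

This proves (13) in both cases.

Finally, every member of $V_{i-1}$ is at distance $r$ from $f$. Given the earlier slots, and given that slot $i$ is non-empty, $z_i$ therefore has mean $r$. Substituting (13) into (12) proves the lemma. ∎

### A.6 Proof of Lemma 2

Let $s_1=\tau(\epsilon-\beta)$.

**A scalar inequality.** We first show that, for $z\in[0,1]$ and $\tau\ge1$,

$$\tau\log(1-\beta z)\le\log(1-z+ze^{-s_1})-(\tau\beta-2)z.\tag{14}$$

Put $\phi(x)=-\log(1-x)-x=\sum_{j\ge2}x^j/j$, so that $s_1=\tau\phi(\beta)$. Then (14) says that $\chi(\tau)\le1-z$, where

$$\chi(t)=e^{-t\phi(\beta z)-2z}-z\,e^{-t\phi(\beta)}.$$

The cases $z=0$ and $z=1$ are immediate, so let $0<z<1$. We have $\chi(t)\to0$ as $t\to\infty$, and

$$\chi(1)=(1-\beta z)e^{(\beta-2)z}-z(1-\beta)e^\beta\le(1-\beta z)-z(1-\beta)=1-z.$$

It remains to bound $\chi$ at a stationary point $t>1$. At such a point,

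$$\chi(t)=e^{-t\phi(\beta z)-2z}\left(1-\frac{\phi(\beta z)}{\phi(\beta)}\right)\le e^{-z}\,\frac{(1-\beta z)\big(\phi(\beta)-\phi(\beta z)\big)}{\phi(\beta)}.$$

Expand the last numerator in powers of $\beta$. The coefficient of $\beta^2$ is $(1-z^2)/2$. For $j\ge3$, the coefficient of $\beta^j$ is

$$\frac{1-z^j}j-\frac{z-z^j}{j-1}\le\frac{1-z}j\le\frac{1-z^2}j.$$

The numerator is therefore at most $(1-z^2)\phi(\beta)$. So $\chi(t)\le e^{-z}(1+z)(1-z)\le1-z$, which proves (14).

**The hybrid argument.** Take $S$ and $T$ independent. For $0\le i\le m$, let

$$F_i=\mathbb E\log\mathbb E_{g\sim P}\exp\big(-\epsilon D_{S_{\le i}}(f,g)-s_1D_{T_{>i}}(f,g)\big).$$

Here $S_{\le i}$ consists of the first $i$ draws of $S$, and $T_{>i}$ of the last $m-i$ slots of $T$.

To compare $F_i$ with $F_{i-1}$, condition on $S_{\le i-1}$ and $T_{>i}$. Let $P'$ be the distribution proportional to

$$P(g)\exp\big(-\epsilon D_{S_{\le i-1}}(f,g)-s_1D_{T_{>i}}(f,g)\big),$$

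and put $z_x=P'[g(x)\ne f(x)]$. Every labelling in the support of $P'$ is at distance $r$ from $f$, so $z_x$ has average $r$ over $x\in X_2$. By (14),

$$F_i-F_{i-1}=\mathbb E\,\frac1N\sum_{x\in X_2}\Big[p\log(1-\beta z_x)-\frac p\tau\log\big(1-z_x+z_xe^{-s_1}\big)\Big]\le-\frac p\tau(\tau\beta-2)r.$$

Summing over $i$ gives $F_m\le F_0-(\tau\beta-2)\nu r$, which is the lemma. ∎
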